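# Causal Disentanglement from One Noisy Observed Variable

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal disentanglement asks whether a causal model on latent variables can be recovered from a transformation of those variables. Identifiability results for nonlinear transformations typically assume that the transformation is injective. We show that one observed variable can be enough, however many latent variables there are. We study latent variables with polynomial causal mechanisms, of which we observe a single unknown polynomial plus noise with an arbitrary unknown distribution. For every such latent model and almost every polynomial of high enough degree, one perfect intervention per latent variable identifies the graph, the mechanisms, the intervention targets, the polynomial, and the noise distribution. Degree four suffices for linear Gaussian latent models. By contrast, a linear Gaussian model on $d$ nodes needs at least $d-1$ observed variables when the transformation is linear. Our proof removes the noise using differential Galois theory, and then recovers the model from the complex critical points of the polynomial.

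## 1 Introduction

A causal representation describes data in terms of latent variables on which one can intervene separately. Squires, Seigal, Bhate and Uhler (2023) showed that such a representation is identifiable from one perfect intervention per latent variable, provided that the latent model is linear and the observations are an injective linear function of it. Later work relaxed both linearity assumptions, but almost all of it keeps injectivity.

Injectivity says that the observations determine the whole latent state. This is a strong requirement. An assay may report a few noisy numbers about a cell whose state has many more degrees of freedom. The state of an individual cell then cannot be recovered. One can still ask for the *model*: the graph, the mechanisms, and the way the latent variables enter the measurement. These determine the effect of any future intervention.

In this paper, we show that the model can be identified from a single observed variable

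$$X=f(Z_1,\dots,Z_d)+\xi .$$

Here $f$ is an unknown polynomial, and $\xi$ is independent noise whose distribution is unknown and unrestricted. The latent mechanisms may be nonlinear and non-Gaussian. The data are the distributions of $X$ in an observational context and in $d$ interventional contexts with unknown targets.

Our main result is that these $d+1$ distributions on the real line identify the whole model, for almost every $f$ of sufficiently high degree (Theorem 1). It follows from a reduction that makes no causal assumptions: two different contexts already determine the noise, the polynomial, and the latent densities, up to an affine change of latent coordinates and a shift (Theorem 2). In this sense, one noisy nonlinear measurement is as informative as $d$ noiseless linear ones. Section 3.3 shows that the nonlinearity and the interventions are both needed. All results concern population distributions.

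### 1.1 Motivating Example

Let $Z_1,Z_2,Z_3$ be independent standard Gaussians, and let $X=Z_1+Z_2+Z_3$. In context $k\in\{1,2,3\}$, an intervention raises the variance of $Z_k$ to $4$. Then $X\sim\mathcal N(0,3)$ in the observational context, and $X\sim\mathcal N(0,6)$ in the others.

Now keep $Z_2,Z_3$ and their interventions, but let

$$Z_1=Z_2-Z_3+\varepsilon_1,\qquad X=Z_1+2Z_3,\qquad \varepsilon_1\sim\mathcal N(0,1).$$

Let the intervention on $Z_1$ draw it from $\mathcal N(0,2)$. The four distributions of $X$ are unchanged, although the graph has gained two edges.

A nonlinear measurement behaves differently. Suppose that $f$ grows at infinity and has a unique minimizer $\zeta$. Values of $f(Z)$ near the minimum come only from latent states near $\zeta$, so they carry information about the latent density at that one point. A generic quartic has $3^d$ complex critical points. We will see that all of them can be read from the data, and that comparing contexts cancels the noise that would otherwise hide them.

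### 1.2 Related Work

**Causal disentanglement with injective mixing.** The result of Squires et al. (2023) was extended to nonlinear mixing of Gaussian variables by Buchholz et al. (2023). Nonparametric latent models were treated by von Kügelgen et al. (2023) and Varıcı et al. (2025). Ahuja et al. (2023) reduce polynomial mixing to linear mixing when the coefficient matrix of the polynomial map has full column rank. Recent work allows general environments (Ng et al., 2026) or logarithmically many of them (Lee et al., 2026). In all of these works, there are at least as many observed as latent variables.

**Non-injective mixing.** The closest result is that of Leyes Carreno, Meroni and Seigal (2024). They identify a linear non-Gaussian model from two or more noiseless linear measurements, and they show that covariance matrices do not suffice in that setting. Their tensor decompositions rely on linearity of both the mechanisms and the mixing. See Table 1.

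| | Latent model | Mixing | Observed variables |
|---|---|---|---|
| Squires et al. | linear | injective, linear | $p\ge d$ |
| Ahuja et al. | general | degree $m$, full column rank | $p\ge\binom{d+m}{m}$ |
| Buchholz et al. | linear Gaussian | injective | $p\ge d$ |
| Varıcı et al. | general | injective | $p\ge d$ |
| Leyes Carreno et al. | linear non-Gaussian | generic, linear | $p\ge2$ |
| This paper | polynomial, Gaussian or not | generic polynomial plus arbitrary noise | $p\ge1$ |

*Table 1. Settings in which a model on $d$ latent variables is identified from interventions.*

**Polynomials of Gaussian vectors.** Grünbaum (1975) found cubics in two Gaussian variables that have the same distribution but do not differ by an orthogonal map. Chen et al. (2023) learn quadratic and low-rank polynomial maps of a Gaussian vector that have many more outputs than inputs. Assaad (2026) recovers a polynomial from its joint values at correlated Gaussian vectors, and also uses stationary phase expansions and Jacobian algebras. In our setting the latent and noise distributions are unknown, and the data are unpaired.

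**Origins of the techniques.** The use of divisors and units on a differential Galois group follows Singer (1986). Recovering a polynomial by varying its periods is the idea behind the generic Torelli theorem of Donagi (1983). The last step of Proposition 2 adapts the standard uniqueness argument for the Kashiwara–Malgrange filtration.

## 2 Setup

There are $d$ latent variables $Z=(Z_1,\dots,Z_d)$ and contexts $k\in\{0\}\cup[K]$, where $k=0$ is observational. Fix a degree bound $m\ge4$.

**Definition 1.** An *energy* is a real polynomial $q$ of degree at most $m-2$ such that $e^{-q}$ is a probability density with finite moments of all orders.

**Assumption 1.**

(a) **Polynomial latent model.** Let $\mathcal G$ be a DAG in which $j\to i$ implies $j>i$. In context $0$,
$$Z_i=\phi_i(Z_{\mathrm{pa}(i)})+\varepsilon_i .$$
Here $\phi_i$ is a polynomial that involves each parent of $i$. The $\varepsilon_i$ are independent, with univariate energies $u_i$, and each $u_i(z_i-\phi_i)$ has degree at most $m-2$.

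(b) **Perfect single-node interventions.** In context $k\in[K]$, one variable $Z_{i_k}$ is instead drawn independently, with a univariate energy $u_k^*$. The resulting distribution of $Z$ differs from that in context $0$.

(c) **Noisy polynomial observations.** In every context $X=f(Z)+\xi$, where $f:\mathbb R^d\to\mathbb R^p$ is a polynomial map of degree at most $m$. The noise $\xi$ is independent of $Z$. Its distribution is arbitrary, but is the same in all contexts.

Linear Gaussian models satisfy (a) for every $m\ge4$. Mechanisms of degree $r$ with Gaussian $\varepsilon_i$ satisfy it for $m\ge2r+2$. In context $k$, the vector $Z$ has energy $q_k$, where

$$q_0=\sum_i u_i(z_i-\phi_i),\qquad q_k-q_0=u_k^*(z_{i_k})-u_{i_k}(z_{i_k}-\phi_{i_k}). \tag{1}$$

**Remark 1 (Equivalent models).** The data do not change if we relabel the latent variables, rescale or shift them individually, or move a constant between $f$ and $\xi$ or between $\phi_i$ and $\varepsilon_i$. We call two models *equivalent* if they differ only in these ways. Equivalent models have the same graph and targets up to relabeling. They predict the same distribution of $X$ under corresponding interventions, including ones that were never performed.

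## 3 Identifiability of Causal Disentanglement

**Theorem 1.** *Fix any latent model satisfying Assumption 1(a,b), with one intervention on each node, and fix any $p\ge1$. The following holds for Lebesgue almost every $f$ of degree at most $m$, and for every noise distribution. Every model that satisfies Assumption 1, has one intervention on each node, and gives the same distribution of $X$ in each context is equivalent to the given one. In the worst case, fewer than $d$ interventions do not suffice.*

No genericity is asked of the latent model or of the competing model.

### 3.1 Preliminaries

The statements in this subsection are proved in the appendices. Let $\mathcal P_n$ be the space of complex polynomials of degree at most $n$ in $d$ variables, and put $\mu=(m-1)^d$. For $f\in\mathcal P_m$, write $f_m$ for its homogeneous part of degree $m$ and $f''$ for its Hessian. Critical points are taken in $\mathbb C^d$.

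**Definition 2.** A polynomial $f\in\mathcal P_m$ is *regular* if $\nabla f_m$ vanishes only at the origin. It is *nondegenerate* if, in addition, its critical points have invertible Hessians and distinct values. It is *nonresonant* if, in addition, its critical values are linearly independent over $\mathbb Q$.

**Fact 1.** *Let $f$ be regular. The algebra $\mathbb C[z]/(\nabla f)$ has a basis of monomials $b_1=1,b_2,\dots,b_\mu$ that includes all monomials of degree at most $m-2$. Each $h\in\mathcal P_n$ can be written as*
$$h=\sum_{\deg b_i\le n}\alpha_ib_i+V\cdot\nabla f,\qquad \deg V\le n-m+1, \tag{2}$$
*for a polynomial vector field $V$.*

*Let $M_f$ be multiplication by $f$ on this algebra. Then $f$ is nondegenerate if and only if $M_f$ has $\mu$ distinct eigenvalues, and these are then its critical values. In that case, $h$ vanishes at all critical points if and only if $\alpha=0$. In particular, an element of $\mathcal P_{m-2}$ is determined by its values at the critical points.*

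**Fact 2.** *The nondegenerate polynomials form a nonempty Zariski open set. The polynomials that are not nonresonant lie in a countable union of proper algebraic subsets of $\mathcal P_m$.*

We recall the formal stationary phase expansion of $\int a\,e^{\tau f}dz$. Let $\zeta$ be a critical point with invertible Hessian and value $c$. Choose a holomorphic chart $\varphi$ with $\varphi(0)=\zeta$ and $f(\varphi(y))=c+\frac12\sum y_i^2$. For a holomorphic germ $a$ at $\zeta$, let $a_{(n)}$ be the homogeneous part of degree $n$ of $(a\circ\varphi)\det D\varphi/\det D\varphi(0)$. With $N\sim\mathcal N(0,I_d)$, define the *saddle series*

$$\Phi^f_\zeta[a]=e^{c\tau}\tau^{-d/2}\sum_{n\ge0}s_n(a)\,\tau^{-n},\qquad s_n(a)=(-1)^n\,\mathbb E\,a_{(2n)}(N).$$

**Fact 3.** *The series $\Phi=\Phi^f_\zeta$ does not depend on the chart, and it has the following properties.*

- *(S1) Each $s_n(a)$ is a polynomial in $1/\det f''(\zeta)$ and finitely many derivatives of $a$ and $f$ at $\zeta$. We have $s_0(a)=a(\zeta)$. If $a$ and $\nabla a$ vanish at $\zeta$, then $s_1(a)=-\frac12\operatorname{tr}\big(f''(\zeta)^{-1}a''(\zeta)\big)$.*
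- *(S2) We have $\partial_\tau\Phi[a]=\Phi[fa]$ and $\tau\,\Phi[V\cdot\nabla f]=-\Phi[\operatorname{div}V]$.*
- *(S3) If $\pi$ is a local biholomorphism with $\pi(\omega)=\zeta$, then $\Phi^f_\zeta[a]=\Phi^{f\circ\pi}_\omega\big[(a\circ\pi)\det D\pi/\det D\pi(\omega)\big]$.*
- *(S4) If $\Phi[ab]=0$ for all germs $b$, then $a=0$.*

An identity at one critical point spreads to all the others.

**Lemma 1.** *Let $f,g\in\mathcal P_m$ be nondegenerate.*

*(a) Let $a_0,\dots,a_n$ be entire functions. If $\sum_i\tau^{-i}\Phi^f_\zeta[a_i]=0$ at one critical point $\zeta$, then this holds at every critical point.*

*(b) Let $q,\tilde q$ be polynomials. Suppose that $\Phi^f_\zeta[e^{-q}]$ is a constant multiple of $\Phi^g_\omega[e^{-\tilde q}]$ for one pair of critical points. Then the critical points can be numbered so that $f(\zeta_j)=g(\omega_j)$ for all $j\in[\mu]$, and the numbers*
$$\kappa_j=e^{2\tilde q(\omega_j)-2q(\zeta_j)}\,\frac{\det g''(\omega_j)}{\det f''(\zeta_j)}$$
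*are rational multiples of one another.*

Saddle series are linked to the data by a differential equation. For real $g\in\mathcal P_m$ and an energy $q$, consider the characteristic function

$$\chi(\tau)=\int_{\mathbb R^d}e^{\tau g-q}\,dz,\qquad \tau\in i\mathbb R_{>0}.$$

Its *minimal equation* is the monic homogeneous linear differential equation over $\mathbb C(\tau)$ of least order that it satisfies. We call that order the *order of $\chi$*.

**Lemma 2.**

*(a) The order of $\chi$ is at most $\mu$, with equality only if $g$ is regular. If $g$ is regular, then $\chi$ is analytic.*

*(b) Suppose that the order is $\mu$. The solutions of the minimal equation are holomorphic on the universal cover of $\mathbb C\setminus\{0\}$ and have no common zero there. If $W$ is their Wronskian, then $W'/W$ is rational and tends to $\operatorname{tr}M_g$ at infinity.*

*(c) Suppose that the order is $\mu$. If the minimal equation has a nonzero solution in $e^{c\tau}\tau^{-d/2}\mathbb C((\tau^{-1}))$, then $c$ is an eigenvalue of $M_g$. If $g$ is nondegenerate, then its $\mu$ saddle series $\Phi^g_\omega[e^{-q}]$ form a basis of formal solutions.*

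*(d) If $g$ is nonresonant, then the order is $\mu$, and the minimal equation has differential Galois group $\mathrm{GL}_\mu(\mathbb C)$.*

### 3.2 Sufficiency

The following theorem reduces our setting to that of invertible affine mixing without noise.

**Theorem 2.** *Let $K\ge1$, and let $q_0,\dots,q_K$ be energies on $\mathbb R^d$ with $q_0\ne q_1$. There is a countable union $\mathcal E$ of proper algebraic subsets of $\mathcal P_m$ with the following property.*

*Let $f\in\mathcal P_m\setminus\mathcal E$ be real, and let $Z$ have energy $q_k$ in context $k$. Let $\tilde d\le d$, let $\tilde Z\in\mathbb R^{\tilde d}$ have any energy $\tilde q_k$ in context $k$, and let $g$ be any real polynomial of degree at most $m$. Let $\xi,\tilde\xi$ be noise variables as in Assumption 1(c). Suppose that*
$$f(Z)+\xi\ \overset{\mathcal D}=\ g(\tilde Z)+\tilde\xi\qquad\text{in every context.}$$
*Then $\tilde d=d$, and there are an invertible real affine map $\pi$ and a real number $b$ with*
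$$g=f\circ\pi+b,\qquad \tilde\xi+b\overset{\mathcal D}=\xi,\qquad \pi(\tilde Z)\overset{\mathcal D}=Z\ \text{ in every context.}$$

If $\tilde d<d$, we append to $\tilde Z$ independent standard Gaussians on which $g$ does not depend. We may therefore work in $d$ variables. The conclusion $g=f\circ\pi+b$, with $f$ regular, will show that nothing was appended.

Let $\chi_k$ and $\tilde\chi_k$ be the characteristic functions of $f(Z)$ and $g(\tilde Z)$ in context $k$. The noise cancels from the ratio $\chi_1/\chi_0$. We first show that this ratio determines its denominator.

**Proposition 1.** *Let $f$ be nonresonant, and suppose that $f(Z)$ has different means in contexts $0$ and $1$. If $\chi_1\tilde\chi_0=\chi_0\tilde\chi_1$ on a segment of $i\mathbb R_{>0}$, then $\tilde\chi_0=e^{b\tau}\chi_0$ for some real $b$.*

*Proof.* We use Picard–Vessiot theory (van der Put and Singer, 2003, Chapter 1). Take a small disc, centered on the segment, that avoids the singular points of the four minimal equations. Their solutions on the disc generate a differential field $E$ over $\mathbb C(\tau)$. Let $\Gamma$ be the identity component of its Galois group, and let $\mathbb F$ be the fixed field of $\Gamma$. Let $R\subset E$ be the Picard–Vessiot ring over $\mathbb F$. It contains all the solutions.

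By the torsor theorem, there is an $\mathbb F$-algebra map $\mathrm{ev}:R\to\overline{\mathbb F}$ with the following property. Sending $y$ to the function $\gamma\mapsto\mathrm{ev}(\gamma y)$ identifies $\overline{\mathbb F}\otimes_{\mathbb F}R$ with the coordinate ring of $\Gamma$ over $\overline{\mathbb F}$. Each nonzero $y\in R$ thus has a divisor of zeros $D(y)$ on this smooth irreducible variety. By hypothesis,
$$D(\chi_1)+D(\tilde\chi_0)=D(\chi_0)+D(\tilde\chi_1). \tag{3}$$

Let $y$ be one of the four characteristic functions, and let $V_y$ be the complex span of $\Gamma y$. This space consists of solutions of the minimal equation of $y$, so $\dim V_y\le\mu$ by Lemma 2(a). Call $y$ *full* if $\dim V_y=\mu$ and $\Gamma\to\mathrm{PGL}(V_y)$ is onto. By Lemma 2(d), $\chi_0$ and $\chi_1$ are full.

*Step 1: if $y$ is full, then $D(y)$ is reduced and irreducible, and any $\gamma\in\Gamma$ that preserves it fixes the line $\mathbb Cy$.*

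The divisor $D(y)$ is the pullback of the hyperplane $\{\mathrm{ev}=0\}$ under the orbit map $\gamma\mapsto[\gamma y]$ onto $\mathbb P(\overline{\mathbb F}\otimes V_y)$. This map is smooth. Its fibers are cosets of a parabolic subgroup, which is connected (Borel, 1991, Theorem 11.16). Hence $D(y)$ is reduced and irreducible.

If $\gamma y\notin\mathbb Cy$, then some element of $\Gamma(\overline{\mathbb F})$ moves $y$ into the hyperplane and $\gamma y$ out of it. Thus $D(\gamma y)\ne D(y)$.

*Step 2: if $y$ and $\tilde y$ are full and $D(y)=D(\tilde y)$, then $\tilde y=e^{b\tau}y$, where $b$ is the difference of their means. Moreover, $b=0$ if both come from the polynomial $f$.*

The ratio $\eta=\tilde y/y$ is a regular function without zeros on a connected algebraic group. It is therefore a constant times a character (Rosenlicht, 1961). Hence $V_{\tilde y}=\eta V_y$. These are the solution spaces of the two minimal equations, so their Wronskians have ratio $\eta^\mu$, up to a constant.

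By Lemma 2(b), $\eta'/\eta$ is rational and has a finite limit $b$ at infinity. This limit is $0$ if both functions come from $f$. The same lemma shows that $\eta$ has neither zeros nor poles over $\mathbb C\setminus\{0\}$, because neither solution space has a common zero. Finally, as $\tau\to0$ along the imaginary axis, $\eta'/\eta$ tends to the difference of the means.

So $\eta'/\eta$ has no poles and equals $b$. Since $\eta\to1$ at $0$, we have $\eta=e^{b\tau}$.

*Step 3: $\tilde\chi_0$ is full, and $D(\tilde\chi_0)=D(\chi_0)$.*

The means in contexts $0$ and $1$ differ, so $D(\chi_0)\ne D(\chi_1)$ by Step 2. By (3) and Step 1, $D(\chi_0)$ is then a component of $D(\tilde\chi_0)$.

Let $\Gamma_1$ be the identity component of the kernel of $\Gamma\to\mathrm{PGL}(V_{\tilde\chi_0})$. It preserves $D(\tilde\chi_0)$ and, being connected, each of its components. So it fixes the line $\mathbb C\chi_0$, by Step 1. Since $\Gamma_1$ is normal and $\Gamma$ is transitive on $\mathbb P(V_{\chi_0})$, the group $\Gamma_1$ acts trivially on that space.

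Therefore $\dim\Gamma/\Gamma_1\ge\mu^2-1$. This is the dimension of the image of $\Gamma$ in $\mathrm{PGL}(V_{\tilde\chi_0})$, and $\dim V_{\tilde\chi_0}\le\mu$. Hence $\tilde\chi_0$ is full. By Step 1, $D(\tilde\chi_0)=D(\chi_0)$, and Step 2 finishes the proof. $\square$

Next we show that one saddle series determines both the polynomial and the latent density.

**Proposition 2.** *Fix a nonconstant $q\in\mathcal P_{m-2}$. There is a proper algebraic subset $\mathcal E_q\subset\mathcal P_m$ with the following property. Let $f\notin\mathcal E_q$ and $g$ be nondegenerate, and let $\tilde q\in\mathcal P_{m-2}$. Suppose that*
$$\Phi^f_\zeta[e^{-q}]=\Phi^g_\omega[e^{-\tilde q}] \tag{4}$$
*for one pair of critical points. Then $g=f\circ\pi$ and $\tilde q=q\circ\pi$ for an invertible complex affine map $\pi$.*

*Proof.* Equation (4) says that $f(\zeta)=g(\omega)$, that $q(\zeta)=\tilde q(\omega)$, and that the saddle series of $e^{q(\zeta)-q}$ and $e^{\tilde q(\omega)-\tilde q}$ have the same coefficients. By (S1), these are algebraic conditions on the tuple $(f,\zeta,g,\omega,\tilde q)$. The tuples that satisfy them but violate the conclusion form a constructible set, by Chevalley's theorem. Let $\mathcal E_q$ be the Zariski closure of its projection to the coordinate $f$.

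Suppose that $\mathcal E_q=\mathcal P_m$. By generic smoothness, the projection then has a holomorphic section over some ball $U\subset\mathcal P_m$. We show that any tuple on such a section satisfies the conclusion, which is a contradiction.

By Lemma 1(b), we can number the critical points continuously over $U$ so that $f(\zeta_j)=g(\omega_j)$, with $\zeta_1=\zeta$ and $\omega_1=\omega$. The ratios $\kappa_j/\kappa_1$ are continuous and take rational values, so they are constant on $U$. From now on, $(f,\zeta,g,\omega,\tilde q)$ is one fixed tuple on the section. We write $\Phi^f=\Phi^f_\zeta$ and $\Phi^g=\Phi^g_\omega$.

Let $\mathcal H$ be the space of $h\in\mathcal P_{m-2}$ for which some $Th\in\mathcal P_{m-2}$ satisfies
$$(Th)(\omega_j)=h(\zeta_j)\qquad\text{for all }j.$$
By Fact 1, $Th$ is unique. So $T$ is linear, and it fixes constants. Call $h$ *matched* if $h\in\mathcal H$ and
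$$\Phi^f[e^{-q-h}]=\Phi^g[e^{-\tilde q-Th}].$$
The matched polynomials form a closed analytic subset of $\mathcal P_{m-2}$, which is stable under adding constants.

*Step 1: $q\circ A-q$ is matched for every affine map $A$.*

First take $A$ near the identity, and let $A_t$, for $0\le t\le1$, be the segment from the identity to $A$. Let $g_t,\tilde q_t$ be the values of the section at $f\circ A_t^{-1}$.

The critical values of $f\circ A_t^{-1}$ do not depend on $t$, so neither do those of $g_t$. Hence $\partial_tg_t$ vanishes at every critical point of $g_t$. By Fact 1, $\partial_tg_t=-V_t\cdot\nabla g_t$ for an affine vector field $V_t$.

This field is unique, and hence continuous in $t$. Indeed, differentiating $V\cdot\nabla g_t=0$ at a critical point shows that $V$ vanishes there, so an affine $V$ with this property is zero by Fact 1. The flow $B_t$ of $V_t$ consists of invertible affine maps, and $g_t\circ B_t=g$.

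Put $r_t=\tilde q_t\circ B_t$. Equation (4) along the section, together with (S3), gives
$$\Phi^f[e^{-q\circ A_t}]=\Phi^g[e^{-r_t}]. \tag{5}$$
Define
$$\Delta_j(t)=(r_t-\tilde q)(\omega_j)-(q\circ A_t-q)(\zeta_j).$$
The leading terms of (5) give $\Delta_1=0$. An affine change of variables multiplies all Hessian determinants by the same factor. So the constancy of $\kappa_j/\kappa_1$ gives $e^{2\Delta_j(t)}=1$. Since $\Delta_j$ is continuous and $\Delta_j(0)=0$, it vanishes.

Thus $q\circ A-q\in\mathcal H$ and $T(q\circ A-q)=r_1-\tilde q$. By (5), $q\circ A-q$ is matched. The map $A\mapsto q\circ A-q$ is polynomial, so analytic continuation extends this to all affine $A$, invertible or not.

*Step 2: there are a polynomial map $\pi$ and a function $\psi$ with*
$$\Phi^f[h]=\Phi^g[\psi\cdot(h\circ\pi)]\qquad\text{for all germs }h\text{ at }\zeta. \tag{6}$$

Choose a vector $v$ such that $\beta(x)=q(xv)$ has degree $s\ge1$. For a linear form $\ell$ and large $x$, take $Az=\big(x-\ell(z)/\beta'(x)\big)v$. Then
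$$q\circ A-\beta(x)=-\ell+\sum_{n=2}^s\frac{\beta^{(n)}(x)}{n!\,\beta'(x)^n}(-\ell)^n .$$
The $n$th coefficient is $O(|x|^{s(1-n)})$, so the right side tends to $-\ell$ as $x\to\infty$. Hence $-\ell-q$ is matched for every $\ell$. In particular, $\mathcal H$ contains $q$ and all linear forms.

Put $\pi=(Tz_1,\dots,Tz_d)$ and $\psi=e^{Tq-\tilde q}$. Then $\pi(\omega_j)=\zeta_j$ for all $j$, and $\psi(\omega)=1$. The matching of $-\ell-q$ reads
$$\Phi^f[e^\ell]=\Phi^g[\psi\,e^{\ell\circ\pi}].$$
Differentiating in the coefficients of $\ell$ at $\ell=0$ gives (6) for all polynomials $h$. It extends to germs by (S1).

*Step 3: $g=f\circ\pi$ and $\psi=1$.*

Apply (6) to products of two affine functions that vanish at $\zeta$. By (S1),
$$f''(\zeta)^{-1}=D\pi(\omega)\,g''(\omega)^{-1}D\pi(\omega)^\top .$$
So $D\pi(\omega)$ is invertible, and every germ at $\omega$ has the form $h\circ\pi$.

Differentiate (6) in $\tau$ using (S2), and compare with (6) for the germ $fh$. This gives $\Phi^g[\psi\cdot(g-f\circ\pi)(h\circ\pi)]=0$ for all $h$. By (S4), $g=f\circ\pi$.

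Comparing (6) with (S3), and using (S4) again, gives $\psi=\det D\pi/\det D\pi(\omega)$. Thus $\psi$ is a polynomial without complex zeros, so $\psi=1$. Since $Tq-\tilde q$ vanishes at $\omega$, we get $\tilde q=Tq$.

*Step 4: $\pi$ is affine.*

For $k\in\mathbb Z$, let $F_k^f$ be the complex span of the series $\tau^n\Phi^f[h]$, where $n\in\mathbb Z$ and $h$ is a polynomial with $\deg h-mn\le k$. Define $F_k^g$ in the same way.

By (2) and (S2), $F_k^f$ is spanned by the series $\tau^n\Phi^f[b_i]$ with $\deg b_i-mn\le k$. The series $\tau^n\Phi^f[b_i]$, over all $n$ and $i$, are linearly independent. Indeed, a relation among them would hold at every critical point, by Lemma 1(a). Its highest power of $\tau$ would then give a nonzero combination of the $b_i$ that vanishes at all critical points, contrary to Fact 1. The same statements hold for $g$.

By Steps 2 and 3, $\Phi^f[b_i]=\Phi^g[b_i\circ\pi]$. Hence there is an integer $C$ with
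$$F_k^f\subseteq F^g_{k+C}\qquad\text{for all }k.$$

Put $\theta=m\tau\partial_\tau+d$. For $h$ homogeneous of degree $j$, apply (S2) with $V=hz$ to get
$$\theta\big(\tau^n\Phi^f[h]\big)=(mn-j)\,\tau^n\Phi^f[h]+\tau^{n+1}\Phi^f\big[(mf-z\cdot\nabla f)h\big].$$
By Euler's identity, $\deg(mf-z\cdot\nabla f)\le m-1$. Therefore $(\theta+k)F_k^f\subseteq F_{k-1}^f$, and likewise for $g$.

Suppose that a coordinate $\pi_i$ has degree $e\ge2$, and let $y=\Phi^f[z_i]=\Phi^g[\pi_i]$. Then $y\in F_1^f$. Since $e\le m-2$, the polynomial $\pi_i$ is a combination of basis monomials, so $y\in F_e^g\setminus F_{e-1}^g$. For large $n$,
$$\prod_{k=-n}^{1}(\theta+k)\,y\ \in\ F^f_{-n-1}\subseteq F^g_{e-1}.$$
But modulo $F^g_{e-1}$, the left side equals $\prod_{k=-n}^1(k-e)\,y$, which is nonzero. This contradiction shows that $\pi$ is affine. It is invertible by Step 3.

Finally, $q\circ\pi$ lies in $\mathcal P_{m-2}$ and takes the value $q(\zeta_j)$ at $\omega_j$. Hence $q\circ\pi=Tq=\tilde q$. $\square$

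*Proof of Theorem 2.* Let $\mathcal E$ be the union of the algebraic sets in Fact 2, the sets $\mathcal E_{q_k}$, and the set of $f$ with $\int f\,(e^{-q_0}-e^{-q_1})\,dz=0$. The last set is a proper subspace, because the integral is positive for $f=q_1-q_0$.

Let $\nu,\tilde\nu$ be the characteristic functions of the noise variables, so that $\nu\chi_k=\tilde\nu\tilde\chi_k$. Neither $\nu$ nor $\tilde\nu$ vanishes near $0$. Hence $\chi_k\tilde\chi_0=\chi_0\tilde\chi_k$ near $0$, and Proposition 1 gives $\tilde\chi_0=e^{b\tau}\chi_0$. Replace $g$ by $g-b$ and $\tilde\xi$ by $\tilde\xi+b$, so that $\tilde\chi_0=\chi_0$.

This function has order $\mu$. By Lemma 2(a), $g$ is regular, and all the $\chi_k,\tilde\chi_k$ are analytic. Therefore $\tilde\chi_k=\chi_k$ for every $k$. The zeros of $\chi_0$ are isolated, so also $\tilde\nu=\nu$.

Fix $k$. The minimal equation of $\chi_k=\tilde\chi_k$ has order $\mu$, and it is solved by the saddle series $\Phi^f_\zeta[e^{-q_k}]$. By Lemma 2(c), the $\mu$ critical values of $f$ are eigenvalues of $M_g$. So $g$ is nondegenerate and has the same critical values.

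The series $\Phi^g_\omega[e^{-\tilde q_k}]$ then form a second basis of formal solutions. Two members of these bases with the same exponential factor are proportional. After adding a constant to $\tilde q_k$, we obtain (4). Proposition 2 gives an invertible affine map $\pi_k$ such that $g=f\circ\pi_k$ and $\tilde q_k-q_k\circ\pi_k$ is constant.

There is at most one invertible affine $\pi$ with $g=f\circ\pi$. Such a map sends each critical point of $g$ to the critical point of $f$ with the same value, and by Fact 1 this determines it. Hence the $\pi_k$ coincide with one another and with their complex conjugates. Their common value is the required real map. $\square$

**Remark 2.** Theorem 2 makes no assumption about how the contexts differ. It therefore carries results for invertible linear mixing over to one noisy observed variable, whenever the latent distributions have energies. For example, in a linear Gaussian model, one generic soft intervention per node identifies the transitive closure of $\mathcal G$, by Theorem 1 of Squires et al. (2023).

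It remains to remove the affine ambiguity. Results of this kind are due to Squires et al. (2023) for linear mechanisms and to Varıcı et al. (2025) for nonlinear ones. We include a short proof for our setting.

Call a model with one intervention per node *standardized* if each variable has mean $0$ and variance $1$ in the context that targets it. Every such model is equivalent to a standardized one.

**Proposition 3.** *Consider two standardized latent models, with nodes labeled so that context $k$ targets node $k$ in both. Suppose that $\pi(\tilde Z)\overset{\mathcal D}=Z$ in every context, for an invertible affine map $\pi$. Then $\pi$ is a diagonal matrix with entries $\pm1$, and the two latent models are equivalent.*

*Proof.* Put $\delta_k=q_k-q_0$. By (1), $q_0+\sum_k\delta_k=\sum_ku_k^*(z_k)$. This is the energy of a distribution with mean zero and identity covariance, and the same holds in the second model. These two energies correspond under $\pi$, up to a constant. Hence $\pi$ is linear and orthogonal.

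We claim that $\partial_v\tilde\delta_k=0$ implies $v_k=0$. Omitting tildes, the hypothesis reads
$$v_k\,(u_k^*)'(z_k)=(v_k-\partial_v\phi_k)\,u_k'(z_k-\phi_k).$$
Suppose that $v_k\ne0$. The left side is then a nonconstant polynomial in $z_k$ alone. The roots in $z_k$ of the right side are those of $u_k'$ shifted by $\phi_k$, so $\phi_k$ is constant. The identity then says that $\tilde\delta_k$ is constant, contrary to Assumption 1(b).

If $j\notin\mathrm{pa}(k)\cup\{k\}$, then $\delta_k$ does not involve $z_j$. So $\partial_v\tilde\delta_k=0$ for $v=\pi^\top e_j$, and the claim gives $\pi_{jk}=0$. Thus $\pi$ is triangular in a topological order of $\mathcal G$. A triangular orthogonal matrix is diagonal with entries $\pm1$.

In each model, the parents of $k$ are the variables other than $z_k$ that occur in $\delta_k$, so the graphs agree. The mechanisms are the conditional distributions given the parents, so they agree up to these sign changes. $\square$

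### 3.3 Worst-case Necessity

Each of the three ingredients of our results is needed: an intervention on every node, a second context, and nonlinear mixing. Part (a) below is the construction of Squires et al. (2023). Part (c) is related to the observation of Leyes Carreno et al. (2024) that covariances do not suffice under non-injective linear mixing.

**Proposition 4.**

*(a) In a linear Gaussian model, suppose that node $1$ has a parent and is never targeted. Then $\mathcal G$ is not identifiable, for any $f$.*

*(b) With only one context, the conclusion of Theorem 2 fails for every $f$ and some noise distribution.*

*(c) Consider any centered linear Gaussian model with one intervention per node. If $X=GZ$ with $G\in\mathbb R^{p\times d}$ and $p\le d-2$, then infinitely many inequivalent models give the same distributions of $X$.*

*Proof.* (a) Node $1$ has no children. Replacing $Z_1$ by $Z_1-\phi_1$ deletes its incoming edges. This is an invertible affine change of variables, so it can be absorbed into $f$.

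(b) Take any $g$ and $\tilde Z$ such that $g(\tilde Z)$ and $f(Z)$ have different variances. Let $\xi$ have the distribution of $g(\tilde Z)$, and let $\tilde\xi$ have that of $f(Z)$.

(c) Rescale so that $Z=C\varepsilon$ in context $0$, where $\varepsilon\sim\mathcal N(0,I_d)$ and $C$ is unit upper triangular with rows $c_k^\top$. Let $M=GC$. In the context that replaces $Z_k$ by $\varepsilon_k^*\sim\mathcal N(0,\sigma_k^2)$, we have
$$X=M\varepsilon+(\varepsilon_k^*-c_k^\top\varepsilon)\,Me_k .$$
The covariance of this vector depends only on $M$, $Mc_k$ and $\sigma_k^2+\|c_k\|^2$.

Since $p\le d-2$, there is $v\ne0$ with $v_1=0$ and $Mv=0$. For small $t$, replace $c_1$ by $c_1+tv$. Adjust $\sigma_1$ to keep $\sigma_1^2+\|c_1\|^2$ fixed, and adjust $G$ to keep $M$ fixed. All distributions of $X$ are unchanged. The matrices $C$ of equivalent models are conjugate by a signed permutation, so each equivalence class contains only finitely many of these models. $\square$

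*Proof of Theorem 1.* Necessity is Proposition 4(a). For sufficiency, suppose that the first coordinate of $f$ lies outside the set $\mathcal E$ of Theorem 2. This holds for almost every $f$. It implies that $\lambda^\top f\notin\mathcal E$ for almost every $\lambda\in\mathbb R^p$.

Let a competing model have mixing function $g$. It has $K=d$ nodes. Standardize and label both models as in Proposition 3, and apply Theorem 2 and Proposition 3 to $\lambda^\top X$. For almost every $\lambda$, we obtain a diagonal sign matrix $\pi$ that matches the latent models and makes $\lambda^\top(g-f\circ\pi)$ constant.

There are finitely many sign matrices, and for each of them the last condition defines a linear subspace of vectors $\lambda$. One of these subspaces must be all of $\mathbb R^p$. Thus $g=f\circ\pi+b$ for some $b\in\mathbb R^p$. By Theorem 2, $\lambda^\top(\tilde\xi+b)\overset{\mathcal D}=\lambda^\top\xi$ for almost every $\lambda$. Continuity of characteristic functions gives $\tilde\xi+b\overset{\mathcal D}=\xi$. $\square$

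## 4 Discussion

We showed that a polynomial latent causal model of any size is identifiable from one generic polynomial measurement, under arbitrary additive noise. The number of interventions required is the same as for injective linear mixing. Several questions remain open.

**Lower degrees and other function classes.** Our proof needs the degree of the mixing to exceed that of the latent log-density by at least two. For linear Gaussian models, this leaves quadratic and cubic mixing undecided. The proof also uses the algebraic structure of polynomials throughout, so it does not apply directly to mixing by neural networks.

**Explicit genericity.** Nonresonance is an explicit condition, but the sets $\mathcal E_q$ arise from an indirect argument. We do not know whether Proposition 2 holds for every nondegenerate polynomial.

**Statistical analysis.** We give no estimator or rate. Our argument uses analytic continuation, so we expect estimation from a single variable to be poorly conditioned. A natural next step is to determine how the sample complexity improves with each additional observed variable.

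## A Proofs of the preliminary facts

*Proof of Fact 1.* The derivatives of $f_m$ form a regular sequence of $d$ forms of degree $m-1$. So the graded algebra $\mathbb C[z]/(\nabla f_m)$ has dimension $\mu$. Choose a monomial basis of it. This basis contains every monomial of degree at most $m-2$.

Divide the top-degree part of $h$ by $\nabla f_m$, and replace $\nabla f_m$ by $\nabla f$. The error has lower degree, so induction gives (2). The equations $\nabla f=0$ have no solution at infinity. By Bézout's theorem, $\mathbb C[z]/(\nabla f)$ has dimension $\mu$, so the $b_i$ are a basis of it.

The eigenvalues of $M_f$ are the values of $f$ at the critical points, counted with multiplicity. A critical point has multiplicity one exactly when its Hessian is invertible. If all multiplicities are one, evaluation at the critical points identifies the algebra with $\mathbb C^\mu$. The remaining claims follow. $\square$

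*Proof of Fact 2.* Regularity is a Zariski open condition, and so is distinctness of the eigenvalues of $M_f$. Both hold for $\sum_ia_i(z_i^m-mz_i)$ with generic $a$.

Consider the triples $(f,\zeta,\zeta')$ in which $\zeta\ne\zeta'$ are critical points of $f$. The gradients of a cubic at two distinct points can be prescribed arbitrarily. So these triples form a vector bundle over the space of pairs of distinct points, and in particular an irreducible variety. Hence the monodromy of the nondegenerate locus acts doubly transitively on the critical points.

Regard the critical values $c_1,\dots,c_\mu$ as germs of functions of $f$. The linear relations among them form a monodromy-invariant subspace of $\mathbb C^\mu$. By double transitivity, a nonzero invariant subspace contains $(1,\dots,1)$ or $e_1-e_2$. The first is not a relation, as we see by adding a constant to $f$. The second is not a relation, because $c_1\ne c_2$.

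So for each nonzero $n\in\mathbb Z^\mu$, the product of $\sum_jn_jc_{\sigma(j)}$ over all permutations $\sigma$ is a nonzero regular function on the nondegenerate locus. There are countably many such $n$. $\square$

*Proof of Fact 3.* We have $(V\cdot\nabla f)\,dz=df\wedge\iota_Vdz$ and $(\operatorname{div}V)\,dz=d\,\iota_Vdz$, so (S2) can be checked in the chart. There, its second identity is Stein's identity $\mathbb E[N\cdot V(N)]=\mathbb E\operatorname{div}V(N)$. Its first identity follows from
$$\mathbb E\big[\tfrac12\|N\|^2a_{(2n)}(N)\big]=(n+d/2)\,\mathbb E\,a_{(2n)}(N).$$
The formulas for $s_0$ and $s_1$ follow from the definition and $D\varphi(0)^\top f''(\zeta)D\varphi(0)=I$.

The value of $s_0$ and the rules (S2) determine every $s_n$, as follows. A germ that vanishes at $\zeta$ has the form $V\cdot\nabla f$, and $s_n(V\cdot\nabla f)=-s_{n-1}(\operatorname{div}V)$. For the constant germ, write $f-c=V\cdot\nabla f$. Comparing quadratic terms gives $\operatorname{div}V(\zeta)=d/2$, and (S2) gives
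$$n\,s_n(1)=s_n(\operatorname{div}V-d/2).$$
The germ on the right vanishes at $\zeta$, so it is covered by the previous case.

This recursion does not use the chart. It needs only finitely many Taylor coefficients, and dividing by $\nabla f$ to a finite order requires inverting only $f''(\zeta)$. This proves chart independence and (S1).

Property (S3) holds because $\pi$ carries a chart for $f\circ\pi$ to a chart for $f$. For (S4), let $a_{(n)}$ be the lowest nonzero part of $a$. Choose $b$ so that $b\circ\varphi$ is $a_{(n)}$ with conjugated coefficients. Then $s_n(ab)=(-1)^n\mathbb E|a_{(n)}(N)|^2\ne0$. $\square$

## B Propagation between critical points

Let $f$ be nondegenerate, with critical points $\zeta_j$, values $c_j$ and charts $\varphi_j$. For $t=c_j+\rho^2/2$ near $c_j$, the *vanishing cycle* is the sphere $\varphi_j(\rho S^{d-1})\subset f^{-1}(t)$. The integral of $a\,dz/df$ over it is the *period*

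$$\Pi_j[a](t)=\det D\varphi_j(0)\sum_{n\ge0}\rho^{2n+d-2}\int_{S^{d-1}}a_{(2n)}=\det D\varphi_j(0)\sum_{n\ge0}\gamma_n\,s_n(a)\,\rho^{2n+d-2}. \tag{7}$$

The constants $\gamma_n$ are nonzero and depend only on $n$ and $d$. Also, $(\det D\varphi_j(0))^2=1/\det f''(\zeta_j)$.

We use two classical results (Arnold, Gusein-Zade and Varchenko, 1988, Chapters 1–3 and 10). Let $a$ be entire.

- **Picard–Lefschetz formula.** Each $\Pi_i[a]$ continues analytically along every path that avoids the critical values. Suppose that the path ends near $c_j$. A small loop around $c_j$ then changes the continuation by $n\,\Pi_j[a]$. Up to sign, the integer $n$ is the intersection number of the transported cycle with the vanishing cycle at $c_j$.
- **Connectedness of the Dynkin diagram** (Gabrielov, Lazzeri). Call $i$ and $j$ adjacent if $n\ne0$ for some such path. The resulting graph on $[\mu]$ is connected.

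These results are stated for a Morsification of an isolated singularity. They apply here because $\epsilon^mf(z/\epsilon)$ is a Morsification of $f_m$ for small $\epsilon$.

*Proof of Lemma 1.* (a) Let $a$ be entire, with an entire antiderivative $A$ in $z_1$. By (S2), $\tau^{-1}\Phi^f_\zeta[a]=-\Phi^f_\zeta[A\,\partial_1f]$ at every critical point. So the given sum equals $\Phi^f_\zeta[a]$ for a single entire function $a$ that does not depend on $\zeta$.

By (7), this series vanishes at $\zeta_i$ if and only if $\Pi_i[a]=0$. In that case, the Picard–Lefschetz formula gives $\Pi_j[a]=0$ for each $j$ adjacent to $i$. Connectedness finishes the proof.

(b) Write $\Pi_j$ for the periods of $e^{-q}$ with respect to $f$, and $\tilde\Pi_j$ for those of $e^{-\tilde q}$ with respect to $g$. They are all nonzero, by (7). Number the given pair of critical points first. The hypothesis gives $f(\zeta_1)=g(\omega_1)$ and $\Pi_1=\lambda_1\tilde\Pi_1$, for a constant $\lambda_1\ne0$.

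Suppose that $c_i=g(\omega_i)$ and $\Pi_i=\lambda_i\tilde\Pi_i$, and let $j$ be adjacent to $i$. Continue this identity along a path that witnesses the adjacency, perturbed to avoid the critical values of $g$. A small loop around $c_j$ changes the left side by $n\Pi_j\ne0$, so it also changes the right side.

Hence $c_j$ is a critical value $g(\omega_j)$, and $n\Pi_j=\lambda_i\tilde n\,\tilde\Pi_j$ for a nonzero integer $\tilde n$. Thus $\Pi_j=\lambda_j\tilde\Pi_j$ with $\lambda_j/\lambda_i\in\mathbb Q$. By connectedness, this holds for all $j$. The leading terms of (7) give $\kappa_j=\lambda_j^2$. $\square$

## C The differential equation of a characteristic function

We use two results on a complex polynomial $P$ in $d$ variables, of degree $n\ge2$.

- **Dimca and Saito (1993).** The cokernel of the map $V\mapsto\operatorname{div}V+V\cdot\nabla P$, from polynomial vector fields to polynomials, has dimension equal to the reduced $(d-1)$st Betti number of a general fiber of $P$.
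- **Siersma and Tibăr (2011).** This Betti number is at most $(n-1)^d$. Equality holds if and only if $P$ is general at infinity, meaning that $\nabla P_n$ vanishes only at the origin. (For $d=1$ this is immediate.)

*Proof of Lemma 2.* For a polynomial $h$, put $\chi[h]=\int h\,e^{\tau g-q}dz$. All moments of $e^{-q}$ are finite, so we may differentiate under the integral and integrate by parts. This gives
$$\partial_\tau\chi[h]=\chi[gh],\qquad \tau\,\chi[V\cdot\nabla g]=-\chi[\operatorname{div}V-V\cdot\nabla q]. \tag{8}$$

(a) By (8), the $\mathbb C(\tau)$-span of the derivatives of $\chi$ lies in an image of the cokernel of $V\mapsto\operatorname{div}V+V\cdot\nabla(\tau g-q)$ over $\mathbb C(\tau)$.

Let $\Bbbk$ be the field generated by the coefficients of $g$ and $q$. This map is defined over $\Bbbk(\tau)$, and the dimension of a cokernel does not change under field extension. So we can compute that dimension over $\mathbb C$, after replacing $\tau$ by a number $\tau_0$ that is transcendental over $\Bbbk$.

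The polynomial $\tau_0g-q$ has degree between $2$ and $m$, and its part of degree $m$ is $\tau_0g_m$. By the two results above, the dimension is at most $\mu$, with equality only if $g$ is regular. This bounds the order.

From now on let $g$ be regular. If $\deg V\le n-m+1$, then $\operatorname{div}V-V\cdot\nabla q$ has degree less than $n$. So repeated use of (2) and (8) shows that $Y=(\chi[b_i])_{i=1}^\mu$ satisfies a system
$$Y'=Q(1/\tau)\,Y. \tag{9}$$
Here $Q$ is a polynomial matrix, and $Q(0)$ is the transpose of the matrix of $M_g$. The system has no singular point in $\mathbb C\setminus\{0\}$, so $\chi=Y_1$ is analytic.

We record two consequences for the remaining parts. First, if $g$ is nondegenerate, then by (S2) the series $\Phi^g_\omega[he^{-q}]$ also obey the rules (8). So $(\Phi^g_\omega[b_ie^{-q}])_i$ is a formal solution of (9).

Second, differentiating (9) gives a rational matrix $J(\tau)$ with
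$$(y,y',\dots,y^{(\mu-1)})^\top=JY$$
for every solution $Y$ with first entry $y$. If $J$ is singular, all these first entries satisfy one equation of order less than $\mu$. If $J$ is invertible, then $Y\mapsto y$ identifies the solutions of (9) with those of a scalar equation $Ly=0$ of order $\mu$.

(b) If the order of $\chi$ is $\mu$, then $J$ is invertible and $Ly=0$ is the minimal equation. Its solutions are spanned by the first row of a fundamental matrix of (9). That matrix is holomorphic and invertible on the universal cover of $\mathbb C\setminus\{0\}$, which gives the first claim. Liouville's formula gives the second:
$$W'/W=\operatorname{tr}Q(1/\tau)+(\det J)'/\det J .$$

(c) A nonzero formal solution with exponential factor $e^{c\tau}$ gives, through $J^{-1}$, a nonzero formal solution of (9). Its leading coefficient is an eigenvector of $Q(0)$ with eigenvalue $c$. If $g$ is nondegenerate, its saddle series are first entries of solutions of (9). They are linearly independent, because their exponential factors differ.

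(d) The $\mu$ independent series $\Phi_j=\Phi^g_{\omega_j}[e^{-q}]$ show that $J$ is invertible. We prove that the identity component $\Gamma$ of the Galois group of $L$ is $\mathrm{GL}_\mu$. Then $L$ is irreducible, so it gives the minimal equation of its nonzero solution $\chi$.

The critical values $c_j$ are independent over $\mathbb Q$. So the differential field $\mathbb C((\tau^{-1/2}))(e^{c_1\tau},\dots,e^{c_\mu\tau})$, with the exponentials taken as indeterminates, has constant field $\mathbb C$. The $\Phi_j$ generate a Picard–Vessiot field for $L$ inside it. Rescaling the exponentials shows that $\Gamma$ contains all diagonal matrices in the basis $(\Phi_j)$.

A nonzero $\Gamma$-invariant subspace is therefore spanned by $\{\Phi_j:j\in I\}$ for some nonempty set $I$. Let $L_I$ be the monic operator with this solution space. Its coefficients are ratios of Wronskian minors, so they lie in $\mathbb C((\tau^{-1}))$. They are fixed by $\Gamma$, so they generate a finite extension of $\mathbb C(\tau)$.

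This extension is unramified over $\mathbb C\setminus\{0\}$, because (9) has no singular point there. Hence it is $\mathbb C(\tau^{1/n})$ for some $n$. It embeds in $\mathbb C((\tau^{-1}))$, so $n=1$. Thus $L_I$ has rational coefficients. It annihilates one $\Phi_j$, so it annihilates all of them, by (S2) and Lemma 1(a). Therefore $I=[\mu]$, and $\Gamma$ acts irreducibly.

The Lie algebra of $\Gamma$ contains the diagonal matrices. It is thus spanned by matrix units $E_{ij}$, where $(i,j)$ ranges over a reflexive and transitive relation on $[\mu]$. Irreducibility forces this relation to contain all pairs. Hence $\Gamma=\mathrm{GL}_\mu$. $\square$
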